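\documentclass[10pt,a4paper]{article}
\usepackage[a4paper,scale=0.8]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\T}{\mathrm{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}[1]{\mathscr{#1}}
\newcommand{\what}{\widehat}
\newcommand{\wtd}{\widetilde}

\title{A short convergence proof for the fixed point iteration\\ for stochastic algebraic Riccati equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guo and Liang showed that the fixed point iteration for a stochastic discrete-time algebraic Riccati equation increases to the stabilizing solution, with an error controlled by the powers of the closed-loop Lyapunov operator. We give a short, self-contained proof. It assumes a positive semi-definite cost with positive definite control weight, stabilizability, and detectability of the system obtained by removing the cross term from the cost. (If detectability is imposed before that removal, the theorem is false.) The error estimate comes from a one-line induction on an inequality between quadratic forms in two vectors. The same argument proves existence and uniqueness of the solution, makes the constant in the estimate explicit, and gives a lower bound of the same order. Under the corresponding assumptions we also derive briefly the Toeplitz formula, the convergence of the doubling iteration, and the reduction of the continuous-time equation to a discrete-time one.
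\end{abstract}

\section{Introduction}\label{sec:intro}
Linear-quadratic control of a system driven by $r-1$ multiplicative noises leads, in discrete time, to the stochastic discrete-time algebraic Riccati equation (SDARE)
\begin{equation}\label{eq:sdare}
X=\sum_{i=0}^{r-1}A_i^{\T}XA_i+Q-\Big(\sum_{i=0}^{r-1}A_i^{\T}XB_i+L\Big)\Big(\sum_{i=0}^{r-1}B_i^{\T}XB_i+R\Big)^{-1}\Big(\sum_{i=0}^{r-1}B_i^{\T}XA_i+L^{\T}\Big),
\end{equation}
and, in continuous time, to its counterpart (SCARE)
\begin{multline}\label{eq:scare}
A_0^{\T}X+XA_0+\sum_{i=1}^{r-1}A_i^{\T}XA_i+Q\\
-\Big(XB_0+\sum_{i=1}^{r-1}A_i^{\T}XB_i+L\Big)\Big(\sum_{i=1}^{r-1}B_i^{\T}XB_i+R\Big)^{-1}\Big(B_0^{\T}X+\sum_{i=1}^{r-1}B_i^{\T}XA_i+L^{\T}\Big)=0.
\end{multline}
The case $r=1$ is the classical one \cite{LR}. For general $r$ see the monographs \cite{Damm,DMS10,DMS13}.

Guo and Liang \cite{GL} rewrote both equations with the left semi-tensor product. Their basic result, \cite[Theorem~2.1]{GL}, says that under stabilizability and detectability the fixed point iteration $X_t$ for \eqref{eq:sdare}, started at zero, increases to the stabilizing solution $X_\star$, and that for some $Y\succ0$
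\begin{equation}\label{eq:GL}
X_\star-X_t\preceq\op S^t\big(X_\star[I-YX_\star]^{-1}\big),
\end{equation}
where $\op S$ is the adjoint of the closed-loop Lyapunov operator. Their convergence theorems for the doubling iterations rest on it. The proof expresses $X_\star-X_t$ through the inverse of a matrix of order $r^tn$. It bounds that inverse using a family of operators on spaces of growing dimension and a matrix inequality from \cite{DMS10}. Existence and uniqueness of $X_\star$ are also taken from \cite{DMS10}.

We know of no other proof of \eqref{eq:GL} for $r>1$; the later papers \cite{GLradi,HKLL} refer to \cite{GL} for the convergence of this iteration. For $r=1$, geometric convergence is classical \cite{HH}, and sharp error formulas are obtained from a dual Riccati equation \cite{LX,DH,GLflex}. The closest to ours is the bound of Lin and Xu \cite{LX} for the doubling iteration. It has the form \eqref{eq:bound} below, with the solution of the dual equation in place of $M^{-1}$.

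Our proof needs no dual equation and no matrices of growing size. Detectability provides a matrix $M\succ0$ satisfying a dissipation inequality in the sense of Willems \cite{Wil}. With $W=X_\star+M$ and $P=X_\star+X_\star M^{-1}X_\star$ we show that
\[
(y+z)^{\T}(X_\star-X_t)(y+z)\le y^{\T}\op S^t(P)\,y+z^{\T}Wz\qquad\text{for all }y,z.
\]
The induction on $t$ takes one line: $y$ follows the optimal closed loop, and $z$ absorbs every deviation from the optimal control. Setting $z=0$ gives \eqref{eq:GL} with $Y=W^{-1}$. Completing the square is classical, and adding a detectability function to the value function to obtain a Lyapunov function is an idea of Grimm, Messina, Tuna and Teel \cite{GMTT}; see also \cite{GPNBD} on value iteration. The two-vector induction is the part we have not found elsewhere.

One hypothesis needs care. When $L\ne0$, detectability has to be required of the coefficients $A_i-B_iR^{-1}L^{\T}$. In \cite{GL} it is printed for the $A_i$, and in that form the iteration can miss $X_\star$ (Remark~\ref{rk:hyp}). Remark~\ref{rk:nodet} shows that nothing true is lost by this correction.

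After fixing notation, we prove the main theorem in Section~\ref{ssec:fp}; that proof uses nothing that comes later. The rest of Section~\ref{sec:sdare} and Section~\ref{sec:scare} give short proofs of the other theorems of \cite{GL}. Section~\ref{sec:end} contains closing remarks.

\subsection{Notations}
All matrices are real. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\rho(\cdot)$ for the spectral radius, and $\succeq,\succ$ for the semi-definite and definite orders. Only symmetric solutions of Riccati equations are considered.

\subsection{Left semi-tensor product and quadratic forms}
If $U$ has $a$ columns and $V$ has $b$ rows, the left semi-tensor product \cite{Cheng} is $U\ltimes V=(U\otimes I_{b/a})V$ when $a\mid b$, and $U\ltimes V=U(V\otimes I_{a/b})$ when $b\mid a$.

A vector $x\in\R^{kn}$ has $k$ \emph{slices} $x^{(i)}=(x_{i+1},x_{i+1+k},\dots,x_{i+1+(n-1)k})^{\T}\in\R^n$, $i=0,\dots,k-1$. A matrix with $kn$ rows is sliced column by column. For a symmetric $Z$ of order $n$ put
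\[
Z[x]:=x^{\T}(Z\otimes I_k)x=\sum_{i=0}^{k-1}(x^{(i)})^{\T}Zx^{(i)}.
\]
Thus \emph{an inequality between such forms on $\R^n$ extends to $\R^{kn}$ by summing over slices.}

For $E\in\R^{rn\times n}$ define the order-preserving linear operator
\[
\op T_E(Z)=E^{\T}\ltimes Z\ltimes E=\sum_{i=0}^{r-1}(E^{(i)})^{\T}ZE^{(i)},\qquad\text{so that}\quad\op T_E(Z)[x]=Z[Ex].
\]
Call $E$ \emph{stable} if $\rho(\op T_E)<1$. We recall Lyapunov's criterion.

\begin{lemma}\label{lm:lyap}
$E$ is stable if and only if there is $N\succ0$ with $N[Ex]<N[x]$ for all $x\ne0$.
\end{lemma}
\begin{proof}
If $E$ is stable, take $N=\sum_{t\ge0}\op T_E^t(I)$. Conversely, $\op T_E(N)\preceq\theta N$ for some $0<\theta<1$, so $\op T_E^t(N)\to0$. Now $\op T_E^t(Z)$ is a sum of terms $U^{\T}ZU$, and $\sum\|U\|^2\to0$ because $N\succ0$. Hence $\op T_E^t\to0$.
\end{proof}

\section{SDARE}\label{sec:sdare}
In \eqref{eq:sdare} let $A_i,Q\in\R^{n\times n}$, $B_i,L\in\R^{n\times m}$ and $R\in\R^{m\times m}$. Our first assumption is
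\begin{enumerate}[(D1)]
\item $R\succ0$, and $Q-LR^{-1}L^{\T}=C^{\T}C$ for some $C\in\R^{l\times n}$.
\end{enumerate}
Let $A\in\R^{rn\times n}$ and $B\in\R^{rn\times m}$ have the slices $A^{(i)}=A_i-B_iR^{-1}L^{\T}$ and $B^{(i)}=B_iR^{-1/2}$. Replacing the control $u$ by $R^{-1/2}u-R^{-1}L^{\T}x$ turns \eqref{eq:sdare} into the standard form of \cite{GL},
\begin{equation}\label{eq:std}
X=\op D(X):=C^{\T}C+A^{\T}\ltimes X\ltimes(I+BB^{\T}\ltimes X)^{-1}\ltimes A.
\end{equation}
The remaining assumptions are
\begin{enumerate}[(D1),start=2]
\item (stabilizability) $A+BF$ is stable for some $F\in\R^{m\times n}$;
\item (detectability) $A+KC$ is stable for some $K\in\R^{rn\times l}$.
\end{enumerate}
Put $R_Z=I+B^{\T}\ltimes Z\ltimes B$ and $F_Z=-R_Z^{-1}B^{\T}\ltimes Z\ltimes A$. A solution $X$ is \emph{stabilizing} if $A+BF_X$ is stable. The slices of $A+BF_X$ are the closed-loop matrices of the original system, so $\op T_{A+BF_X}$ is the adjoint closed-loop Lyapunov operator of \cite{GL}.

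\begin{remark}\label{rk:hyp}
Conditions (D1) and (D2) are those of \cite{GL}. The detectability condition there allows only the slice $K^{(0)}$ to be nonzero, and it is written for $A_i$ rather than $A^{(i)}$. When $L=0$, or when it is applied to the standard form, it implies our (D3). Applied to the $A_i$ with $L\neq0$, it is not sufficient. Take $n=m=r=1$, $A_0=0$, $B_0=R=1$, $L=-2$, $Q=4$. Then $A_0$ is stable, so the printed conditions hold. But the equation is $X=4X/(1+X)$, whose stabilizing solution is $3$, and the iteration started at $0$ stays at $0$.
\end{remark}

\subsection{Fixed point iteration and Toeplitz structure}\label{ssec:fp}
The fixed point iteration is
\begin{equation}\label{eq:fp}
X_0=0,\qquad X_{t+1}=\op D(X_t).
\end{equation}
We use $\op D$ through the following completion of the square. It holds whenever $R_Z$ is nonsingular, since $\op D(Z)=C^{\T}C+\op T_A(Z)-F_Z^{\T}R_ZF_Z$ by the Sherman--Morrison--Woodbury formula:
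\begin{equation}\label{eq:square}
|Cx|^2+|u|^2+Z[Ax+Bu]=\op D(Z)[x]+R_Z[u-F_Zx].
\end{equation}
If $Z\succeq0$, then $R_Z\succ0$, and so
\begin{equation}\label{eq:min}
\op D(Z)[x]=\min_u\big\{|Cx|^2+|u|^2+Z[Ax+Bu]\big\}\ge0.
\end{equation}
Detectability enters through the next lemma, whose proof is Finsler's compactness argument \cite{Fin}.

\begin{lemma}\label{lm:M}
Under {\rm(D3)} there is $M\succ0$ such that
\begin{equation}\label{eq:M}
M[Ax+Bu]<M[x]+|Cx|^2+|u|^2\qquad\text{for all }(x,u)\ne0.
\end{equation}
\end{lemma}
\begin{proof}
Take $N$ from Lemma~\ref{lm:lyap} for $A+KC$. On the unit sphere consider $p=|Cx|^2+|u|^2$ and $q=N[x]-N[Ax+Bu]$. Where $p=0$ we have $Ax+Bu=(A+KC)x$, and hence $q>0$. So $p$ is positive on the compact set $\{q\le0\}$. Therefore $p+\varepsilon q>0$ on the whole sphere for small $\varepsilon>0$. Put $M=\varepsilon N$.
\end{proof}

\begin{theorem}[Convergence of the fixed point iteration]\label{thm:main}
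Assume {\rm(D1)--(D3)}.
\begin{enumerate}
\item If $Z_1\succeq Z_2\succeq0$, then $\op D(Z_1)\succeq\op D(Z_2)$.
\item Equation \eqref{eq:std} has exactly one positive semi-definite solution $X_\star$, and it is stabilizing. The sequence \eqref{eq:fp} is nondecreasing and converges to $X_\star$. Either it reaches $X_\star$ in finitely many steps, or $X_{t+1}\ne X_t$ for every $t$.
\item Let $\op S=\op T_{A+BF_{X_\star}}$, let $M\succ0$ satisfy \eqref{eq:M}, and put $Y=(X_\star+M)^{-1}\succ0$. Then for all $t\ge0$
\begin{equation}\label{eq:bound}
\op S^t(X_\star)\preceq X_\star-X_t\preceq\op S^t\big(X_\star+X_\star M^{-1}X_\star\big)=\op S^t\big(X_\star[I-YX_\star]^{-1}\big).
\end{equation}
If $X_\star\ne0$, then $\lim_{t\to\infty}\big(\|X_t-X_\star\|/\|X_\star\|\big)^{1/t}$ exists and is at most $\rho(\op S)<1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Item 1 is immediate from \eqref{eq:min}.

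\emph{A solution exists.} By Item 1, $X_t$ is nondecreasing. With $F$ from (D2), let $N=\sum_{s\ge0}\op T_{A+BF}^s(C^{\T}C+F^{\T}F)$. Choosing $u=Fx$ in \eqref{eq:min} gives $\op D(N)\preceq N$, so $X_t\preceq N$ for all $t$. Hence $X_t$ converges, and its limit is a positive semi-definite solution.

\emph{Every solution $X\succeq0$ is stabilizing.} Write
\[
A_X=A+BF_X,\qquad\op S=\op T_{A_X},\qquad W=X+M,\qquad\Delta_t=X-X_t.
\]
With $u=F_Xx+v$, identity \eqref{eq:square} for $Z=X$ reads
\begin{equation}\label{eq:cost}
|Cx|^2+|u|^2=X[x]+R_X[v]-X[A_Xx+Bv].
\end{equation}
Substituting this into \eqref{eq:M}, and into \eqref{eq:min} with $Z=X_t$, gives respectively
\begin{align}
W[A_Xx+Bv]-R_X[v]&<W[x]\qquad\text{for }(x,v)\ne0,\label{eq:W}\\
\max_v\big\{\Delta_t[A_Xx+Bv]-R_X[v]\big\}&=\Delta_{t+1}[x].\label{eq:err}
\end{align}
Take $v=0$. Then \eqref{eq:W} and Lemma~\ref{lm:lyap} show that $\rho(\op S)<1$. Also \eqref{eq:err} gives $\Delta_{t+1}\succeq\op S(\Delta_t)$, whence $\Delta_t\succeq\op S^t(X)\succeq0$.

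\emph{The upper bound.} Let $P_t=\op S^t(X+XM^{-1}X)$. We claim that
\begin{equation}\label{eq:key}
\Delta_t[y+z]\le P_t[y]+W[z]\qquad\text{for all }y,z\in\R^n.
\end{equation}
For $t=0$ this is the inequality $2y^{\T}Xz\le M^{-1}[Xy]+M[z]$. If it holds for $t$, then it holds on $\R^{rn}$ by summing over slices. Let $v$ attain the maximum in \eqref{eq:err} for $x=y+z$. Then, by \eqref{eq:W},
\[
\Delta_{t+1}[y+z]=\Delta_t[A_Xy+(A_Xz+Bv)]-R_X[v]\le P_t[A_Xy]+W[A_Xz+Bv]-R_X[v]\le P_{t+1}[y]+W[z].
\]
This proves \eqref{eq:key}, and $z=0$ gives $\Delta_t\preceq P_t$.

\emph{Conclusion.} Since $0\preceq X-X_t\preceq P_t\to0$, every solution $X\succeq0$ equals $\lim X_t$. So there is only one, $X_\star$. If $X_{t+1}=X_t$, then $X_t$ is such a solution and equals $X_\star$. This proves Item 2 and the inequalities in \eqref{eq:bound}. The equality there follows from $I-YX_\star=W^{-1}M$.

Finally, $X_\star+X_\star M^{-1}X_\star\preceq cX_\star$ with $c=1+\|X_\star\|\|M^{-1}\|$. So $\|\Delta_t\|$ lies between $\|\op S^t(X_\star)\|$ and $c\|\op S^t(X_\star)\|$. By Gelfand's formula, $\|\op S^t(X_\star)\|^{1/t}$ tends to the spectral radius of $\op S$ on the span of $X_\star,\op S(X_\star),\dots$, which is at most $\rho(\op S)$.
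\end{proof}

\begin{remark}\label{rk:nodet}
Item 1 uses neither (D2) nor (D3). Moreover, Item 3 holds with \emph{some} $Y\succ0$ whenever $X_t$ converges to a stabilizing solution $X_\star$. Hence \cite[Theorem~2.1]{GL} holds under its printed hypotheses in every case in which its Item 2 is true.

To see this, note that \eqref{eq:err} and the lower bound did not use $M$. Put $\xi=A_{X_\star}x$. Since $R_{X_\star}[v]\ge|v|^2+\Delta_t[Bv]$, identity \eqref{eq:err} gives
\[
\Delta_{t+1}[x]\le\Delta_t[\xi]+|B^{\T}(\Delta_t\otimes I_r)\xi|^2\le(1+\|B\|^2\|\Delta_t\|)\,\Delta_t[\xi].
\]
Thus $\Delta_t\preceq c_t\op S^t(X_\star)$ with $c_t=\prod_{s<t}(1+\|B\|^2\|\Delta_s\|)$. As $\Delta_s\to0$, we have $c_t^{1/t}\to1$. So $\Delta_t$ decays geometrically, and therefore $c_t\le c$ for some $c>1$. Let $J$ be the orthogonal projector onto $\ker X_\star$. Then $Y=(1-1/c)(X_\star+J)^{-1}$ satisfies $X_\star[I-YX_\star]^{-1}=cX_\star$.
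\end{remark}

Formula \eqref{eq:min} also gives the closed form of the iterates, \cite[Theorem~2.2]{GL}. Define
\[
V_1=C,\quad T_1=0_{l\times m},\qquad
V_{t+1}=\begin{bmatrix}C\\V_t\ltimes A\end{bmatrix},\quad
T_{t+1}=\begin{bmatrix}0_{l\times m}&0\\V_t\ltimes B&T_t\otimes I_r\end{bmatrix}.
\]
Then $V_t$ stacks $C,\ C\ltimes A,\ C\ltimes A\ltimes A,\dots$, and $T_t$ is the $\ltimes$-block-Toeplitz matrix of \cite{GL}.

\begin{theorem}[Toeplitz structure]\label{thm:toep}
Under {\rm(D1)}, $X_t=V_t^{\T}(I+T_tT_t^{\T})^{-1}V_t$ for $t\ge1$. Under {\rm(D1)--(D3)} these matrices converge to $X_\star$.
\end{theorem}
\begin{proof}
By least squares, the formula says that $X_t[x]=\min_w\{|V_tx+T_tw|^2+|w|^2\}$. This is clear for $t=1$. If it holds for $t$, then summing over slices gives
\[
X_t[Ax+Bu]=\min_w\big\{|(V_t\otimes I_r)(Ax+Bu)+(T_t\otimes I_r)w|^2+|w|^2\big\}.
\]
Inserting this into \eqref{eq:min} gives the formula for $t+1$, the minimum now being taken over $(u,w)$. Convergence is Theorem~\ref{thm:main}.
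\end{proof}
We understand the expression for $X_\star$ by infinite matrices in \cite{GL} as this limit of finite sections.

\subsection{Doubling iteration}
Start from $E_0=A$, $G_0=BB^{\T}$, $H_0=C^{\T}C$. At step $k$ put $p=r^{2^k}$ and write $\check U=U\otimes I_p$. With ordinary products, the doubling iteration of \cite{GL} is
\begin{equation}\label{eq:dbl}
\begin{gathered}
J_k=(I+G_k\check H_k)^{-1},\qquad E_{k+1}=\check E_kJ_kE_k,\\
G_{k+1}=\check G_k+\check E_kJ_kG_k\check E_k^{\T},\qquad H_{k+1}=H_k+E_k^{\T}\check H_kJ_kE_k.
\end{gathered}
\end{equation}
If $G_k,H_k\succeq0$, then $J_k$ exists and $J_kG_k,\ \check H_kJ_k\succeq0$. So the iteration is well defined. As in the classical case \cite{And}, each step composes a Riccati map with itself. This gives \cite[Theorem~2.3]{GL} directly.

\begin{theorem}[Convergence of the doubling iteration]\label{thm:dbl}
Assume {\rm(D1)--(D3)}. Then $H_k=X_{2^k}$. Hence $H_k$ is nondecreasing, $H_{k+1}\neq H_k$ unless $H_k=X_\star$, and
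\[
0\preceq X_\star-H_k\preceq\op S^{2^k}\big(X_\star[I-YX_\star]^{-1}\big).
\]
If $X_\star\neq0$, then $\lim_{k\to\infty}\big(\|H_k-X_\star\|/\|X_\star\|\big)^{1/2^k}\le\rho(\op S)<1$.
\end{theorem}
\begin{proof}
For $Z\succeq0$ let $\op D_k(Z)=H_k+E_k^{\T}\check Z(I+G_k\check Z)^{-1}E_k\succeq0$. Equivalently, $\op D_k(Z)x=H_kx+E_k^{\T}\lambda$, where $(x',\lambda)$ is the unique solution of $x'=E_kx-G_k\lambda$, $\lambda=\check Zx'$. Using this description twice, we get $\op D_k(\op D_k(Z))x=H_kx+E_k^{\T}\lambda_1$, where
\[
x_1=E_kx-G_k\lambda_1,\quad\lambda_1=\check H_kx_1+\check E_k^{\T}\lambda_2,\quad x_2=\check E_kx_1-\check G_k\lambda_2,\quad\lambda_2=(Z\otimes I_{p^2})x_2.
\]
The first two equations give $x_1=J_k(E_kx-G_k\check E_k^{\T}\lambda_2)$ and $\lambda_1=\check H_kJ_kE_kx+J_k^{\T}\check E_k^{\T}\lambda_2$. Therefore
\[
x_2=E_{k+1}x-G_{k+1}\lambda_2,\qquad H_kx+E_k^{\T}\lambda_1=H_{k+1}x+E_{k+1}^{\T}\lambda_2,
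\]
that is, $\op D_k\circ\op D_k=\op D_{k+1}$. Since $\op D_0=\op D$, we get $H_k=\op D_k(0)=X_{2^k}$. The rest is Theorem~\ref{thm:main}.
\end{proof}

\section{SCARE}\label{sec:scare}
The data of \eqref{eq:scare} have the same sizes as before, and we assume
\begin{enumerate}[(C1)]
\item $R\succ0$, and $Q-LR^{-1}L^{\T}=C^{\T}C$ for some $C\in\R^{l\times n}$.
\end{enumerate}
In this section $A=A_0-B_0R^{-1}L^{\T}$ and $B=B_0R^{-1/2}$. The matrices $\what A$ and $\what B$ have the slices $A_i-B_iR^{-1}L^{\T}$ and $B_iR^{-1/2}$, $i=1,\dots,r-1$. The same change of control as in Section~\ref{sec:sdare} turns \eqref{eq:scare} into
\begin{equation}\label{eq:cstd}
\op C(X):=A^{\T}X+XA+C^{\T}C+\what A^{\T}\ltimes X\ltimes\what A-\what F_X^{\T}\what R_X\what F_X=0,
\end{equation}
where $\what R_X=I+\what B^{\T}\ltimes X\ltimes\what B$ and $\what F_X=-\what R_X^{-1}(B^{\T}X+\what B^{\T}\ltimes X\ltimes\what A)$.

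Call a pair $(U,\what U)$ \emph{stable} if the operator $\op L(N)=U^{\T}N+NU+\what U^{\T}\ltimes N\ltimes\what U$ has its spectrum in the open left half-plane. We quote the continuous-time Lyapunov criterion \cite[Theorem~1.5.3]{Damm}: the pair is stable if and only if $\op L(N)\prec0$ for some $N\succ0$, and in that case $\op L(N)\preceq0$ implies $N\succeq0$. We assume
\begin{enumerate}[(C1),start=2]
\item $(A+BF,\what A+\what BF)$ is stable for some $F$;
\item $(A+KC,\what A)$ is stable for some $K$.
\end{enumerate}
These are the conditions of \cite{GL}, with detectability again imposed on the standard form. A solution $X$ is \emph{stabilizing} if $F=\what F_X$ satisfies (C2).

\subsection{The Cayley transform as a change of variables}
The Cayley transform is the usual route from continuous to discrete time; see \cite{CFL} for $r=1$. We apply it to the variables instead of a matrix pencil. Fix $\gamma>0$ with $A_\gamma=A-\gamma I$ nonsingular, and put $Z_\gamma=CA_\gamma^{-1}B$. Let $\wtd\Pi$ be the slice permutation with $\wtd\Pi^{\T}(N\otimes I_r)\wtd\Pi=\operatorname{diag}(N,N\otimes I_{r-1})$. For $(\xi,u)\in\R^n\times\R^m$ define
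\[
x=\frac{A_\gamma\xi+Bu}{\sqrt{2\gamma}},\qquad
v=(I+Z_\gamma^{\T}Z_\gamma)^{-1/2}(Z_\gamma^{\T}C\xi-u),\qquad
x^+=\wtd\Pi\begin{bmatrix}x+\sqrt{2\gamma}\,\xi\\\what A\xi+\what Bu\end{bmatrix}.
\]
If $x=0$, then $\xi=-A_\gamma^{-1}Bu$ and $v=-(I+Z_\gamma^{\T}Z_\gamma)^{1/2}u$. So $(\xi,u)\mapsto(x,v)$ is injective, hence bijective, and $x^+=E_\gamma x+B_\gamma v$ for certain matrices $E_\gamma,B_\gamma$. Setting $v=0$ and $x=0$ in turn, we read off
\[
E_\gamma=\wtd\Pi\begin{bmatrix}A+\gamma I+BZ_\gamma^{\T}C\\\sqrt{2\gamma}(\what A+\what BZ_\gamma^{\T}C)\end{bmatrix}(A_\gamma+BZ_\gamma^{\T}C)^{-1},\qquad
B_\gamma=\wtd\Pi\begin{bmatrix}\sqrt{2\gamma}A_\gamma^{-1}B\\\what AA_\gamma^{-1}B-\what B\end{bmatrix}(I+Z_\gamma^{\T}Z_\gamma)^{-1/2}.
\]
Put $C_\gamma=\sqrt{2\gamma}(I+Z_\gamma Z_\gamma^{\T})^{-1/2}CA_\gamma^{-1}$. Then $E_\gamma$, $G_\gamma=B_\gamma B_\gamma^{\T}$ and $H_\gamma=C_\gamma^{\T}C_\gamma$ are the matrices of \cite[Lemma~3.1]{GL}. For every symmetric $N$,
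\begin{align}
2\xi^{\T}N(A\xi+Bu)+N[\what A\xi+\what Bu]&=N[E_\gamma x+B_\gamma v]-N[x],\label{eq:id1}\\
|C\xi|^2+|u|^2&=|C_\gamma x|^2+|v|^2.\label{eq:id2}
\end{align}
The first identity follows by expanding $N[x+\sqrt{2\gamma}\,\xi]$. The second holds because $C_\gamma x=(I+Z_\gamma Z_\gamma^{\T})^{-1/2}(C\xi+Z_\gamma u)$, so that the map $(C\xi,u)\mapsto(C_\gamma x,v)$ is given by an orthogonal matrix.

Below, $\op D$, $R_X$ and $F_X$ refer to the SDARE with data $(E_\gamma,B_\gamma,C_\gamma)$,
\begin{equation}\label{eq:cd}
X=H_\gamma+E_\gamma^{\T}\ltimes X\ltimes(I+G_\gamma\ltimes X)^{-1}\ltimes E_\gamma.
\end{equation}

\begin{theorem}[Reduction to an SDARE]\label{thm:red}
Assume {\rm(C1)--(C3)}, and let $\gamma>0$ with $A_\gamma$ nonsingular. A symmetric $X$ at which both \eqref{eq:cstd} and \eqref{eq:cd} are defined, in particular any $X\succeq0$, solves one equation if and only if it solves the other. Equation \eqref{eq:cd} satisfies {\rm(D1)--(D3)}. Its unique positive semi-definite solution $X_\star$ is the unique stabilizing solution of \eqref{eq:cstd}.
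\end{theorem}
\begin{proof}
Add \eqref{eq:id1} with $N=X$ to \eqref{eq:id2}, and complete the square on each side:
\begin{equation}\label{eq:both}
\op C(X)[\xi]+\what R_X[u-\what F_X\xi]=(\op D(X)-X)[x]+R_X[v-F_Xx].
\end{equation}
Both $\what R_X$ and $R_X$ are nonsingular of order $m$. Comparing the ranks of the two quadratic forms gives $\operatorname{rank}\op C(X)=\operatorname{rank}(\op D(X)-X)$, which proves the equivalence.

Condition (D1) is automatic in standard form. For (D2), take $F$ from (C2) and $N\succ0$ from the Lyapunov criterion. By \eqref{eq:id1}, $N[x^+]<N[x]$ at each nonzero point of the $n$-dimensional subspace $\{u=F\xi\}$. In particular $x\ne0$ at these points, so the subspace is a graph $\{v=F'x\}$. By Lemma~\ref{lm:lyap}, $E_\gamma+B_\gamma F'$ is stable.

For (D3), take $N\succ0$ from the Lyapunov criterion for (C3). If $0\ne x\in\ker C_\gamma$ and $v=0$, then \eqref{eq:id2} gives $C\xi=0$ and $u=0$, so \eqref{eq:id1} gives $N[E_\gamma x]<N[x]$. Let $J$ be the $N$-orthogonal projector onto $\ker C_\gamma$. Then $N[E_\gamma Jx]<N[x]$ for all $x\neq0$, so $E_\gamma J$ is stable. Since $I-J$ vanishes on $\ker C_\gamma$, we have $E_\gamma J=E_\gamma+K'C_\gamma$ for some $K'$.

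Theorem~\ref{thm:main} now provides $X_\star$. For $X=X_\star$, identity \eqref{eq:both} shows that
\begin{equation}\label{eq:graph}
\{u=\what F_{X_\star}\xi\}=\{v=F_{X_\star}x\}.
\end{equation}
Take $N$ from Lemma~\ref{lm:lyap} for $E_\gamma+B_\gamma F_{X_\star}$. Then \eqref{eq:id1} is negative at the nonzero points of this subspace, so $X_\star$ is stabilizing for \eqref{eq:cstd}. Conversely, any solution $X$ of \eqref{eq:cstd} satisfies $\op L(X)=-C^{\T}C-\what F_X^{\T}\what F_X\preceq0$ for its own closed-loop operator $\op L$. If $X$ is stabilizing, this forces $X\succeq0$, and hence $X=X_\star$.
\end{proof}

This is \cite[Theorem~3.1]{GL}, with (D3) in our form. It is necessary here to let $K'$ act on all slices. For $n=m=l=1$, $r=2$, $A=\what B=0$, $B=C=\gamma=1$ and $\what A=2$, conditions (C1)--(C3) hold. But $E_\gamma=(0,-\sqrt2)^{\T}$, which no change of the first slice alone can stabilize.

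We finish with \cite[Theorem~3.2]{GL}. Let $\bar A_0=A+B\what F_{X_\star}$, and let $\bar A_1,\dots,\bar A_{r-1}$ be the slices of $\what A+\what B\what F_{X_\star}$. These are the optimal closed-loop matrices.

\begin{theorem}[Doubling iteration for the SCARE]\label{thm:cdbl}
Under the assumptions of Theorem~\ref{thm:red}, start \eqref{eq:dbl} from $E_\gamma,G_\gamma,H_\gamma$. Then $H_k$ is nondecreasing and converges to $X_\star$, and $H_{k+1}\ne H_k$ unless $H_k=X_\star$. If $X_\star\neq0$, then
\[
\lim_{k\to\infty}\Big(\frac{\|H_k-X_\star\|}{\|X_\star\|}\Big)^{1/2^k}\le
\rho\Big(\Big[(\bar A_0+\gamma I)^{\otimes2}+2\gamma\sum_{i=1}^{r-1}\bar A_i^{\otimes2}\Big]\big[(\bar A_0-\gamma I)^{-1}\big]^{\otimes2}\Big)<1,
\]
where $U^{\otimes2}=U\otimes U$.
\end{theorem}
\begin{proof}
On the subspace \eqref{eq:graph} we have $\sqrt{2\gamma}\,x=(\bar A_0-\gamma I)\xi$, and both $x$ and $\xi$ parametrize it. So $\bar A_0-\gamma I$ is nonsingular. By the definition of $x^+$, the slices of $E_\gamma+B_\gamma F_{X_\star}$ are $(\bar A_0+\gamma I)(\bar A_0-\gamma I)^{-1}$ and $\sqrt{2\gamma}\,\bar A_i(\bar A_0-\gamma I)^{-1}$, $i\geq1$. The displayed spectral radius is therefore $\rho(\op S)$ for \eqref{eq:cd}. Apply Theorem~\ref{thm:dbl}.
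\end{proof}

\section{Concluding Remarks}\label{sec:end}
The proof of Theorem~\ref{thm:main} rests on the completed square \eqref{eq:square} and the inequality \eqref{eq:M}. The noise appears only as a sum over slices, so the argument is no longer for general $r$ than for $r=1$.

The explicit choice $Y=(X_\star+M)^{-1}$ also settles a point in the original argument. There $Y$ is substituted inside a matrix inverse, a step that requires $\rho(YX_\star)<1$, and this is not verified for the $Y$ constructed in \cite{GL}. For our $Y$ it follows from $M\succ0$.

The $\ltimes$-symplectic pairs of \cite{GL} are not needed for any of the theorems above, and we have not discussed them. We have also not addressed the practical obstacle noted in \cite{GL}, namely that $G_k$ has order $r^{2^k}n$; see \cite{GLradi,HKLL} for algorithms.

\end{document}
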